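# Efficient kernel density estimation under high-dimensional and nonparametric two-sample density ratio models

Claude

*Autonomous unpublished manuscript*

Under a two-sample density ratio model with a fixed number of parameters, the kernel estimator of Cheng and Chu has the asymptotic bias and variance that it would have if the ratio were known. We ask for which models this remains possible, allowing the ratio to depend on further covariates and to range over an arbitrary class. We assume that the sample sizes are comparable, that the pooled density is positive and Hölder smooth in the variable of interest, that the ratio is slightly smoother in that variable, and that the bandwidth has the optimal order. The known-ratio variance is then a lower bound for all estimators having, uniformly, the usual kernel bias. Up to an arbitrarily small relative change in sample size, the bound can be attained if and only if the ratio can be estimated consistently at the point of interest. No minimum rate of convergence is needed. For a logistic model with $d$ covariates, at most $k$ of them active, the exact condition is $k\log(ed/k)=o(n)$. Without further covariates, no parametric model is needed.

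*Keywords:* bias correction; case–control data; density estimation; density ratio model; efficiency bound; high-dimensional logistic regression

## 1. Introduction

A case–control study typically records many variables, and the analyst wishes to see how one of them is distributed in each group. The two groups can be smoothed separately. If a logistic regression links them, however, the cases also carry information about the density of the controls.

Suppose that $n_0$ controls have density $g$, that $n_1$ independent cases have density $h$, and that
$$h(u)=g(u)w(u),\qquad w(u)=\exp\{\alpha+r(u)\beta\},\tag{1.1}$$
where $r$ is known and $\beta$ has fixed dimension. Put $n=n_0+n_1$ and $\zeta=n_0/n$. Cheng and Chu (2004) smoothed the combined sample with a kernel $K$, a bandwidth $b$ and weights fitted by maximum likelihood. Their Theorem 3.1 states that the resulting estimator $\tilde g$ satisfies
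$$\operatorname{bias}\{\tilde g(t)\}=\tfrac12b^2\kappa_2g^{(2)}(t)+o(b^2),\qquad 
nb\operatorname{var}\{\tilde g(t)\}=\frac{\kappa_S\,g(t)}{\zeta+(1-\zeta)w(t)}+o(1),\tag{1.2}$$
where $\kappa_2=\int x^2K(x)\,dx$ and $\kappa_S=\int K^2$. The ordinary kernel estimator has the same bias but the larger variance constant $\kappa_Sg(t)/\zeta$. Cheng and Chu also showed that their variance is the smallest within a class of weighted kernel estimators.

This work extends that of Jones (1991) on length-biased data. Related results were obtained by Fokianos (2004) and Qin and Zhang (2005), by Aubin and Leoni-Aubin (2007) for projection estimators, and by Voulgaraki *et al.* (2012) for multivariate densities. Chen (2026) considers a very large auxiliary sample. To our knowledge, the existing results of type (1.2) require a correctly specified ratio with a fixed number of parameters. Zhang and Chen (2022) study a data-driven choice of $r$, and Holzmann and Meister (2026) estimate the ratio itself nonparametrically.

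Here we let each observation be $T=(U,V)$. The variable of interest $U$ is real, and $V$ takes values in an arbitrary measurable space $\mathcal V$, which may change with $n$. The laws $G$ and $H$ of controls and cases are related by
$$dH=w\,dG,\qquad w(u,v)=\exp\{\alpha+\eta(u,v)\},\qquad \eta\in\mathcal H_n.\tag{1.3}$$
The law $G$ is unrestricted, $\alpha$ is a normalizing constant, and $\mathcal H_n$ is any class of measurable real functions. We estimate the density $g$ of $U$ under $G$ at a point $t$. Model (1.1) is the case in which $V$ is absent and $\mathcal H_n$ is a fixed finite-dimensional space.

Our main assumptions are that $n_0\asymp n_1$, that the pooled density is positive at $u=t$ and has Hölder smoothness $s$ in $u$, that the ratio has smoothness $s'>s$ in $u$, and that $b\asymp n^{-1/(2s+1)}$. No smoothness in $v$ is assumed. Under these assumptions we strengthen (1.2) in three ways.

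* The known-ratio variance is minimal among all estimators, of any form, that have the kernel bias uniformly over the model.
* It is attained whenever the ratio can be estimated consistently, however slowly, from a fixed proper fraction of the data.
* Conversely, if it is attained, then the ratio can be estimated consistently from a sample larger by any fixed factor.

Section 2 motivates and defines the new estimator, and Section 3 gives the main results. Section 4 derives the exact threshold for logistic models with many covariates; without sparsity, this is $d=o(n)$. Section 5 returns to the univariate problem and shows that the condition $s'>s$ and the exponent in our error bound cannot be improved in general. Section 6 contains final remarks. Proofs are in the Appendix.

Several of our tools have earlier sources. Adding a residual correction to fitted values is familiar from missing-data methods and prediction-powered inference (Angelopoulos *et al.* 2023). Cross-fitting is used by Schick (1986) and Chernozhukov *et al.* (2018). That the correction to a good initial fit tolerates a larger bandwidth appears, in other problems, in Hjort and Glad (1995), Du *et al.* (2017) and Shi *et al.* (2026). Our converse adapts an idea of Klaassen and van Zwet (1985) and Klaassen (1987), who recover a score or influence function from an efficient root-$n$ estimator. In that theory, sufficiency requires a separate condition on the bias of the estimated influence function. Under our assumptions no such condition is needed.

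## 2. Motivation and formal definitions

Let $T_i=(U_i,V_i)$, $i=1,\ldots,n$, be the combined sample, with $Y_i=0$ for controls and $Y_i=1$ for cases. Define
$$F=\zeta G+(1-\zeta)H,\qquad q=\frac{\zeta}{\zeta+(1-\zeta)w},$$
so that
$$\zeta\,dG=q\,dF,\qquad (1-\zeta)\,dH=(1-q)\,dF.\tag{2.1}$$
We work with the bounded function $q$ in place of $w$. Write $K_b(\cdot)=b^{-1}K(\cdot/b)$ and $g_b=K_b*g$. The ordinary estimator and the known-ratio estimator are
$$\hat g(t)=\frac1{n_0}\sum_{i=1}^n(1-Y_i)K_b(t-U_i),\qquad 
\bar g(t)=\frac1{n_0}\sum_{i=1}^nq(T_i)K_b(t-U_i).$$
By (2.1), both have expectation $g_b(t)$. Under (1.1), $\tilde g$ is $\bar g$ with the parameters replaced by estimates.

Substituting an estimate for $q$ introduces a conditional bias which is linear in its error. For a large model, that error may be far greater than $(nb)^{-1/2}$. The bias can be estimated by smoothing the residuals, but doing so with bandwidth $b$ merely returns $\hat g$. Observe, however, that the function to be estimated is built from the pooled density multiplied by the error in $q$. The second factor is small at $t$ and is smoother than the first. The residuals can therefore be smoothed with a bandwidth $a\gg b$, at negligible cost in variance.

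A *pilot* is a pair $\pi=(\pi_0,\pi_1)$ of data-dependent functions from $\mathcal V$ to $[0,1]$. Both estimate $q_t(v)=q(t,v)$; the first is applied to controls and the second to cases. One may take $\pi_0=\pi_1$. A *$\lambda$-pilot* is a pilot computed from $\lceil\lambda n_0\rceil$ controls and $\lceil\lambda n_1\rceil$ cases.

Given a $\lambda$-pilot with $0<\lambda<1$, fix an integer $J$ with $1-1/J>\lambda$. Divide the controls, and likewise the cases, as evenly as possible among $J$ folds. For large $n$, we can compute a pilot $\pi^{(j)}$ from observations outside fold $j$. Put $\check q_i=\pi^{(j)}_{Y_i}(V_i)$ for $i$ in fold $j$.

Let $M$ be a bounded kernel supported on $[-1,1]$, with $\int M=1$ and $\int x^lM(x)\,dx=0$ for all integers $1\le l<s'$. Put $K_{a,b}=M_a*K_b$. Our estimator is
$$\check g(t)=\frac1{n_0}\sum_{i=1}^n\big\{\check q_iK_b(t-U_i)+(1-Y_i-\check q_i)K_{a,b}(t-U_i)\big\}.\tag{2.2}$$
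The density of the cases is estimated by exchanging the two samples.

## 3. Asymptotic bias, variance and efficiency

Fix $t$ and $s'>s>0$, and let $I=[t-1,t+1]$. With $m=\lceil s\rceil-1$, the Hölder norm on $I$ is
$$\|x\|_s=\sum_{l=0}^m\sup_I|x^{(l)}|+\sup_{u\ne u'}\frac{|x^{(m)}(u)-x^{(m)}(u')|}{|u-u'|^{s-m}}.$$
We use the following assumptions.

(C1) The kernel $K$ is bounded, is supported on $[-1,1]$, and integrates to 1.

(C2) As $n\to\infty$, $\zeta$ stays in a compact subset of $(0,1)$, and $nb^{2s+1}$ stays in a compact subset of $(0,\infty)$.

(C3) On $I\times\mathcal V$ we have $F(du,dv)=f(u,v)\,du\,\nu(dv)$ for some probability measure $\nu$, where $f(t,v)\ge1/L$ for all $v$ and $\int\|f(\cdot,v)\|_s^2\,\nu(dv)\le L^2$.

(C4) $\|q(\cdot,v)\|_{s'}\le L$ for all $v$.

Let $\mathcal P_n(L)$ be the set of pairs $(G,H)$ satisfying (1.3), (C3) and (C4). The measure $\nu$ is unknown and may be discrete or singular. For example, (C3) holds if the conditional density of $U$ given $V$ under $F$ has Hölder norm at most $L$ and is at least $1/L$ at $t$.

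Put $\mu(dv)=f(t,v)\nu(dv)$. By continuity in $u$, the pair $(G,H)$ determines $\mu$, and determines $q_t$ up to $\mu$-null sets. We show in the Appendix that $nb\operatorname{var}\{\bar g(t)\}=\Sigma+o(1)$ uniformly on $\mathcal P_n(L)$, where
$$\Sigma=\frac{\kappa_S}{\zeta^2}\int q_t^2\,d\mu
=\kappa_S\,g(t)\,\mathrm E_G\Big[\frac1{\zeta+(1-\zeta)w(T)}\,\Big|\,U=t\Big].$$
When $V$ is absent, $\Sigma$ is the constant in (1.2).

By an estimator $g^*$ we mean any sequence of measurable real functions of the data. We call it *kernel-unbiased* on $\mathcal P_n(L)$ if
$$\sup_{\mathcal P_n(L)}(nb)^{1/2}\,|\mathrm Eg^*-g_b(t)|\to0.\tag{3.1}$$
We call it *efficient* on $\mathcal P_n(L)$ if, in addition,
$$\sup_{\mathcal P_n(L)}|nb\operatorname{var}(g^*)-\Sigma|\to0.\tag{3.2}$$
For $s=2$ we have $(nb)^{-1/2}\asymp b^2$, so these are uniform versions of the two statements in (1.2).

The loss of a pilot is
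$$\ell(\pi)=\int\big\{q_t(\pi_0-q_t)^2+(1-q_t)(\pi_1-q_t)^2\big\}\,d\mu.$$
For $\pi_0=\pi_1$ this is the squared error in $L_2(\mu)$. Allowing two functions lets us avoid any overlap condition on $G$ and $H$. We say that the ratio is *$\lambda$-estimable* on $\mathcal P_n(L)$ if some sequence of $\lambda$-pilots satisfies $\sup_{\mathcal P_n(L)}\mathrm E\ell(\pi)\to0$.

**Theorem 3.1.** *Assume* (C1) *and* (C2)*, and let $s'>s>0$ and $L'>L>0$. For every sequence of models* (1.3)*, the following hold.*

(i) *Every estimator $g^*$ that is kernel-unbiased on $\mathcal P_n(L')$ satisfies $nb\operatorname{var}(g^*)\ge\Sigma-o(1)$ uniformly on $\mathcal P_n(L)$.*

(ii) *If the ratio is $\lambda$-estimable on $\mathcal P_n(L)$ for some $\lambda<1$, then $\check g(t)$, with $a$ given by* (3.4) *below, is efficient on $\mathcal P_n(L)$.*

(iii) *If some estimator is efficient on $\mathcal P_n(L')$, then the ratio is $\lambda$-estimable on $\mathcal P_n(L)$ for every $\lambda>1$.*

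The theorem follows from three inequalities for the distance to the known-ratio estimator,
$$\Delta(g^*)=nb\,\mathrm E\{g^*-\bar g(t)\}^2.$$
Put $\rho=\min(1,s,s'-s)$. Constants $C$ may depend on $s,s',L,K,M,\lambda,J$ and the bounds in (C2). They do not depend on $n$, $\mathcal V$, $\mathcal H_n$ or $(G,H)$.

**Theorem 3.2.** *Under the assumptions of Theorem* 3.1*, the following hold for all sufficiently large $n$ and all pairs in $\mathcal P_n(L)$.*

(a) *If $\check g$ is built from a $\lambda$-pilot $\pi$ with $\lambda<1$, and $b\le a\le\frac12$, then*
$$\Delta\{\check g(t)\}\le C\Big[\frac ba+\Big(\frac ab\Big)^{2s}\{\mathrm E\ell(\pi)+a^\rho\}\Big].\tag{3.3}$$
*In particular, if $\mathrm E\ell(\pi)\le\varepsilon_n^2\to0$, then*
$$a=b\,(\varepsilon_n^2+b^{\rho/2})^{-1/(2s+1)}\quad\text{gives}\quad \Delta\{\check g(t)\}\le C(\varepsilon_n^2+b^{\rho/2})^{1/(2s+1)}.\tag{3.4}$$

(b) *If $g^*$ is kernel-unbiased on $\mathcal P_n(L')$, there are numbers $\gamma_n\to0$, not depending on the pair, such that*
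$$|nb\operatorname{var}(g^*)-\Sigma-\Delta(g^*)|\le\gamma_n\{1+\Delta(g^*)\}\tag{3.5}$$
*whenever the variance is finite.*

(c) *For every estimator $g^*$ and every $\lambda>1$ there is a $\lambda$-pilot $\pi$, not depending on the pair, such that*
$$\mathrm E\ell(\pi)\le C\{\Delta(g^*)+b^\rho\}.\tag{3.6}$$

**Remark 3.1.** Choosing $a$ requires only a crude bound on the pilot's error. By (3.3), the single choice $a=b\log\log n$ is efficient whenever $\mathrm E\ell(\pi)=O\{(\log n)^{-c}\}$ uniformly, for some $c>0$.

**Remark 3.2.** Inequality (3.3) does not use the restriction $\eta\in\mathcal H_n$, and $\ell(\pi)\le L$ always. Under (C1)–(C4), therefore, $\mathrm E\{\check g(t)-\bar g(t)\}^2=O(a^{2s})$ for any pilot. If $a\to0$, then $\check g(t)$ remains consistent when the model is wrong. In general $\tilde g(t)$ does not (Cheng and Chu 2004, Theorem 4.1).

## 4. An application to logistic models with many covariates

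Let $\mathcal Q_n=\{(1+e^{\alpha+\eta})^{-1}:\alpha\in\mathbb R,\ \eta\in\mathcal H_n\}$. This class contains $q$. Least squares over $\mathcal Q_n$ gives a general sufficient condition.

**Theorem 4.1.** *Assume* (C1)*,* (C2) *and $s'>s$. Suppose that the subgraphs of $\mathcal Q_n$ have Vapnik–Chervonenkis dimension at most $p_n$, where $1\le p_n=o(n)$. Suppose also that every member of $\mathcal Q_n$ is the pointwise limit of a sequence from a fixed countable subclass. Then there is an estimator of the form* (2.2) *that is efficient on $\mathcal P_n(L)$ for every $L$.*

Now take $\mathcal V=\mathbb R^d$, regard $v$ as a row vector, and consider
$$\mathcal H_n=\{\beta_0u+v\beta:\ \beta_0\in\mathbb R,\ \beta\in\mathbb R^d\text{ has at most }k\text{ non-zero entries}\}.\tag{4.1}$$
Here $1\le k\le d$, and both may depend on $n$. For $L$ large enough, (C4) holds whenever $\beta_0$ is bounded, whatever the size of $\beta$. No moment or eigenvalue condition is placed on $V$.

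**Theorem 4.2.** *Assume* (C1)*,* (C2)*, $s'>s$ and $L>2$. Under model* (4.1)*, an efficient estimator on $\mathcal P_n(L)$ exists if and only if*
$$k\log(ed/k)=o(n).\tag{4.2}$$
*If* (4.2) *fails, every estimator that is kernel-unbiased on $\mathcal P_n(L)$ satisfies*
$$\limsup_{n\to\infty}\ \sup\,\{nb\operatorname{var}(g^*)-\Sigma\}>0,$$
*even when the supremum is restricted to the following pairs: $U$ is uniform on $I$ and independent of $V$ in both groups, and $V$ is $N(0,I_d)$ for controls and $N(\beta,I_d)$ for cases, with $\beta$ as in* (4.1) *and $|\beta|\le1$.*

For $k=d$, condition (4.2) reads $d=o(n)$.

## 5. Examples

Assumptions (C1) and (C2) remain in force. The claims below are proved in the Appendix.

**Example 5.1 (no parametric model).** Let $V$ be absent and let $\mathcal H_n$ contain all measurable functions. If $s'>s$, there is an efficient estimator on $\mathcal P_n(L)$. Its pilot is the proportion of controls among the observations near $t$.

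In particular, let $g$ and $h$ be positive with Lipschitz second derivatives, let $K$ be symmetric, and let $b\asymp n^{-1/5}$. Taking $s=2$ and $s'=3$, we find that $\check g$ satisfies both statements of (1.2), with $w=h/g$, whether or not (1.1) holds.

**Example 5.2 (the extra smoothness is needed).** Keep the model of Example 5.1, but define $\mathcal P_n(L)$ with $s'=s$. The ratio is still consistently estimable. Nevertheless, if $L'>L$, every estimator that is kernel-unbiased on $\mathcal P_n(L')$ satisfies
$$nb\operatorname{var}(g^*)\ge\kappa_Sg(t)/\zeta-o(1)$$
uniformly on $\mathcal P_n(L)$. No such estimator improves on $\hat g$ to first order.

**Example 5.3 (the exponent in (3.4) is sharp).** Let $n_0=n_1$, $\mathcal V=[0,1]$ and $L\ge3$. Let $\mathcal H_n$ consist of the measurable functions of $v$ bounded in absolute value by $3\varepsilon_n$, where $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. The constant pilot $\frac12$ has loss $O(\varepsilon_n^2)$. For some $c>0$ and all large $n$,
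$$\inf_{g^*}\sup_{\mathcal P_n(L)}\Delta(g^*)\ge c\,\varepsilon_n^{2/(2s+1)},\tag{5.1}$$
where the infimum is over all estimators. This matches (3.4) when $\varepsilon_n^2\ge b^{\rho/2}$.

## 6. Final remarks

Under our assumptions, the variance reduction in (1.2) rests on two properties: the ratio is smoother than the density in the variable of interest, and it can be estimated consistently. Neither a finite-dimensional model nor root-$n$ consistency is needed.

Our results concern a fixed point $t$ and bandwidths of the optimal order. For a fixed parametric model, Cheng and Chu allow a wider range of bandwidths, and their Theorem 3.1 does not impose (C4). Unlike their estimator, (2.2) can be negative in finite samples. For general models, Theorem 3.1 leaves the boundary case $\lambda=1$ undecided, although this does not affect Theorem 4.2. We have not determined the smallest attainable variance when (4.2) fails.

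## Appendix

We use the standard inequalities $\|xy\|_s\le C\|x\|_s\|y\|_s$ and $\|x\|_s\le C\|x\|_{s'}$. The Taylor polynomial of $x$ at $t$ of degree $\lceil s\rceil-1$ has remainder at most $\|x\|_s|u-t|^s$. By (C2), (C3) and (2.1), the density of $U$ on $I$ is at most $C$ under each of $F$, $G$ and $H$.

Let $p$ stand for $q$ or $1-q$. For $x\in[0,1]$ and $|u-t|\le\delta\le1$, (C3) and (C4) give
$$\big|\{x-q(u,v)\}^2(pf)(u,v)-\{x-q_t(v)\}^2(pf)(t,v)\big|\le C\delta^\rho\|f(\cdot,v)\|_s.\tag{A.1}$$
Taking $x=0$ and adding the two choices of $p$, we obtain
$$nb\operatorname{var}\{\bar g(t)\}=\zeta^{-2}b\int q^2K_b(t-u)^2\,dF+O(b)=\Sigma+O(b^\rho).\tag{A.2}$$

Next, let $\mathcal U\subset[t-\delta,t+\delta]$ have Lebesgue measure $|\mathcal U|>0$. Let $D:\mathcal U\times\mathcal V\to[0,1]$ be measurable, and put $\bar D(v)=|\mathcal U|^{-1}\int_{\mathcal U}D(u,v)\,du$. Jensen's inequality, followed by (A.1) with $x=D(u,v)$, yields
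$$\int(\bar D-q_t)^2p(t,\cdot)\,d\mu\le\frac1{|\mathcal U|}\int_{\mathcal U\times\mathcal V}(D-q)^2p\,dF+C\delta^\rho.\tag{A.3}$$

**Proof of Theorem 3.2(a).** Put $Q(u)=(K_b-K_{a,b})(t-u)$. This function vanishes for $|u-t|>2a$, and Young's inequality gives
$$\int|Q|\le C,\qquad\int Q^2\le C/b,\qquad\int K_{a,b}^2\le C/a.$$
Convolution with $M_a$ fixes polynomials of degree less than $s'$, and convolution with $K_b$ does not increase their degree. Hence $Q$ is orthogonal to all such polynomials.

We have $\check g(t)-\bar g(t)=S_0+S_1+\cdots+S_J$, where
$$S_0=\frac1{n_0}\sum_{i=1}^n\{1-Y_i-q(T_i)\}K_{a,b}(t-U_i),\qquad 
S_j=\frac1{n_0}\sum_{i\in\text{fold }j}\{\check q_i-q(T_i)\}Q(U_i).$$
By (2.1), $n_0(1-q)\,dG=n_1q\,dH$. Thus $\mathrm ES_0=0$ and $\mathrm ES_0^2\le C/(na)$.

Fix $j\ge1$ and condition on $\pi=\pi^{(j)}$, which is independent of fold $j$. By (2.1) and (A.1),
$$\operatorname{var}(S_j\mid\pi)\le\frac Cn\int Q^2\{q(\pi_0-q)^2+(1-q)(\pi_1-q)^2\}\,dF\le\frac C{nb}\{\ell(\pi)+a^\rho\}.\tag{A.4}$$
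The fold contains $n_0/J+O(1)$ controls and $n_1/J+O(1)$ cases, and each summand has conditional mean $O(1)$. Therefore
$$\mathrm E(S_j\mid\pi)=\frac1{J\zeta}\iint Q(u)e(u,v)f(u,v)\,du\,\nu(dv)+O(n^{-1}),$$
where $e=q(\pi_0-q)+(1-q)(\pi_1-q)$. Since $\pi$ does not depend on $u$, we have $\|e(\cdot,v)\|_{s'}\le C$. Convexity and $d\nu\le L\,d\mu$ give
$$\int e(t,v)^2\,\nu(dv)\le L\,\ell(\pi).\tag{A.5}$$

For fixed $v$, write $f(\cdot,v)=f_0+f_1$, where $f_0$ is the Taylor polynomial at $t$ of degree $\lceil s\rceil-1$. Then $\|ef_0\|_{s'}\le C\|f(\cdot,v)\|_s$. Subtracting the Taylor polynomial of $ef_0$, which is orthogonal to $Q$, gives
$$\Big|\int Qef_0\,du\Big|\le Ca^{s'}\|f(\cdot,v)\|_s.$$
On the support of $Q$ we have $|f_1|\le Ca^s\|f(\cdot,v)\|_s$ and $|e(u,v)|\le|e(t,v)|+Ca^\rho$. Hence
$$\Big|\int Qef_1\,du\Big|\le Ca^s\{|e(t,v)|+a^\rho\}\|f(\cdot,v)\|_s.$$
Integrate over $v$, and apply the Cauchy–Schwarz inequality, (C3) and (A.5). Since $s'\ge s+\rho$, we obtain
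$$|\mathrm E(S_j\mid\pi)|\le Ca^s\{\ell(\pi)^{1/2}+a^\rho\}+C/n.\tag{A.6}$$

Now $nba^{2s}\le C(a/b)^{2s}$ and $J$ is fixed. Combining the bound for $S_0$ with (A.4) and (A.6) proves (3.3). For large $n$, the choice in (3.4) satisfies $b\le a\le b^{1/2}$. Thus $a^\rho\le b^{\rho/2}$, and (3.4) follows. □

**Proof of Theorem 3.2(b).** Fix an infinitely differentiable $\varphi$ supported on $[-1,1]$ and a number $\tau>0$. Remainder terms below are uniform on $\mathcal P_n(L)$ for fixed $\varphi$ and $\tau$. Given $(G,H)\in\mathcal P_n(L)$, put
$$\theta=\tau(nb)^{-1/2},\qquad\psi(u,v)=\varphi\{(t-u)/b\}\,q(u,v).$$
For large $n$, define probability measures
$$dG^\theta=(1+\theta\psi)\,dG/z_0,\qquad dH^\theta=(1+\theta\psi)\,dH/z_1.$$
The normalizing constants satisfy $z_0,z_1=1+O(\theta b)$.

The new pair satisfies (1.3) with the same $\eta$. With the same $\nu$, its functions $f$ and $q$ are
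$$f^\theta=(1+\theta\psi)\Big(\frac q{z_0}+\frac{1-q}{z_1}\Big)f,\qquad 
q^\theta=\frac q{1+(1-q)(z_0/z_1-1)}.$$
By (C2), $\theta\le C\tau b^s$, so $\|\theta\psi(\cdot,v)\|_s\le C_\varphi\tau$. It follows that
$$\|f^\theta(\cdot,v)\|_s\le\{1+C_\varphi\tau+o(1)\}\|f(\cdot,v)\|_s,\qquad f^\theta(t,v)=\{1+o(1)\}f(t,v).$$
Expanding $q^\theta$ in a geometric series gives $\|(q^\theta-q)(\cdot,v)\|_{s'}=O(\theta b)$. Hence, if $\tau$ is small enough given $\varphi$, the new pair belongs to $\mathcal P_n(L')$ for all large $n$.

Let $R=(nb)^{1/2}\{g^*-\bar g(t)\}$, where $\bar g$ is always formed with the original $q$. Write $\Delta=\mathrm ER^2$, which is finite because $\bar g(t)$ is bounded for each $n$. Under the new pair,
$$\mathrm E^\theta\bar g(t)-g_b^\theta(t)=\zeta^{-1}\int(q-q^\theta)K_b(t-u)\,dF^\theta=O(\theta b).$$
Kernel-unbiasedness therefore gives $\mathrm ER=o(1)$ and $\mathrm E^\theta R=o(1)$.

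The likelihood ratio of the two experiments is $\Lambda=\prod_i(1+\xi_i)$, where
$$\xi_i=\theta\{\psi(T_i)-\mathrm E\psi(T_i)\}/z_{Y_i}.$$
The $\xi_i$ are independent and centred, and $A=\sum_i\mathrm E\xi_i^2\le C_\varphi\tau^2$. For small $\tau$ we have $A\le1$, and so
$$\mathrm E\Big(\Lambda-1-\sum_i\xi_i\Big)^2=\prod_i(1+\mathrm E\xi_i^2)-1-A\le e^A-1-A\le A^2.$$
Since $\operatorname{cov}(R,\Lambda)=\mathrm E^\theta R-\mathrm ER=o(1)$, we obtain
$$\Big|\operatorname{cov}\Big(R,\tau^{-1}\sum_i\xi_i\Big)\Big|\le o(1)+C_\varphi\tau\Delta^{1/2}.$$

Put $W=\zeta(nb)^{1/2}\{\bar g(t)-g_b(t)\}$. This is the centred version of $(nb)^{-1/2}\sum_iK\{(t-U_i)/b\}q(T_i)$. Its $L_2$ distance from $\tau^{-1}\sum_i\xi_i$ is thus at most $C\|K-\varphi\|_{L_2}+o(1)$. Consequently, with the supremum taken over pairs for which $\Delta<\infty$,
$$\limsup_{n\to\infty}\ \sup\frac{|\operatorname{cov}(R,W)|}{1+\Delta^{1/2}}\le C\|K-\varphi\|_{L_2}+C_\varphi\tau.$$
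Letting $\tau\to0$, and then $\varphi\to K$ in $L_2$, shows that the left-hand side is zero. Finally,
$$nb\operatorname{var}(g^*)=nb\operatorname{var}\{\bar g(t)\}+\Delta-(\mathrm ER)^2+2\zeta^{-1}\operatorname{cov}(R,W).$$
Together with (A.2), this proves (3.5). □

**Proof of Theorem 3.2(c).** Averaging $g^*$ over permutations within each sample does not increase $\Delta=\Delta(g^*)$. We may therefore take $g^*$ to be symmetric within samples. The construction below uses only $g^*$, and the bound needs proof only when $\Delta<\infty$. Define $R$ as above.

We first construct $\pi_0$. Denote the pilot's controls by $X_0,X_1,\ldots,X_m$, where
$$m=\lceil\lambda n_0\rceil-1\ge\lambda(n_0-1).$$
Let $Z$ denote its first $n_1$ cases. For $x=(u,v)$, let $A(x)$ be the average of $g^*(x,X_S,Z)$ over all subsets $S\subset\{1,\ldots,m\}$ of size $n_0-1$. Let $B(x)$ be the same average of $R$.

Conditionally on $Z$, take the Hoeffding decomposition of $R$ as a function of its $n_0$ controls. Let $R_j$ be the degenerate symmetric kernel of order $j$, and put $\sigma_j^2=\mathrm ER_j^2$. By orthogonality,
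$$\Delta=\sum_{j=0}^{n_0}\binom{n_0}j\sigma_j^2.$$
Let $X\sim G$ be independent of the pilot sample. The terms of $B(X)$ that involve $X$ are
$$\sum_{j=1}^{n_0}c_j\sum_{S\subset\{1,\ldots,m\},\,|S|=j-1}R_j(X,X_S),\qquad 
c_j=\binom{n_0-1}{j-1}\Big/\binom m{j-1}\le\lambda^{1-j}.$$
All other terms cancel in $B(X)-B(X_0)$. Using orthogonality again, and $j\lambda^{1-j}\le\lambda/(\lambda-1)$, we find
$$\mathrm E\{B(X)-B(X_0)\}^2=2\sum_{j=1}^{n_0}c_j\frac j{n_0}\binom{n_0}j\sigma_j^2\le\frac{2\lambda\Delta}{(\lambda-1)n_0}.\tag{A.7}$$

Because $\bar g$ is a sum over observations, with $X_0=(U_0,V_0)$ we have
$$n_0b\{A(x)-A(X_0)\}=q(x)K\Big(\frac{t-u}b\Big)-q(X_0)K\Big(\frac{t-U_0}b\Big)+n_0\Big(\frac bn\Big)^{1/2}\{B(x)-B(X_0)\}.\tag{A.8}$$
Choose $c>0$ such that $\{|K|\ge c\}$ has positive measure. Put $\mathcal U=\{u:|K\{(t-u)/b\}|\ge c\}$, so that $|\mathcal U|\asymp b$. For $u\in\mathcal U$, divide the left-hand side of (A.8) by $K\{(t-u)/b\}$, truncate the result to $[0,1]$, and call it $D(u,v)$.

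The second term on the right of (A.8) has second moment $O(b)$, and $G(\mathcal U\times\mathcal V)=O(b)$. With (A.7), this gives
$$\mathrm E\int_{\mathcal U\times\mathcal V}(D-q)^2\,dG\le C(b^2+b\Delta).$$
Set $\pi_0=\bar D$. By (A.3) with $p=q$ and $\delta=b$,
$$\mathrm E\int q_t(\pi_0-q_t)^2\,d\mu\le C(\Delta+b^\rho).$$

Cases enter $\bar g$ in exactly the same way as controls, and $n_1\asymp n_0$. Varying a case instead of a control, and using (A.3) with $p=1-q$, therefore gives $\pi_1$ with the corresponding bound. Adding the two bounds proves (3.6). □

**Proof of Theorem 3.1.** Part (i) follows from (3.5) as soon as $\gamma_n\le1$.

For (ii), (3.4) gives $\Delta\{\check g(t)\}\to0$ uniformly. Since $\mathrm E\bar g(t)=g_b(t)$, this implies (3.1). Since $\Sigma$ is bounded, (A.2) and the triangle inequality for standard deviations give (3.2).

For (iii), (3.2) and (3.5) imply that $\Delta(g^*)\to0$ uniformly on $\mathcal P_n(L)$. Now apply (3.6). □

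**Proof of Theorem 4.1.** Take $\lambda=\frac12$. For $x\in\mathcal Q_n$, define
$$\Gamma(x)=\zeta\int(1-x)^2\,dG+(1-\zeta)\int x^2\,dH.$$
By (2.1), $\Gamma(x)=\Gamma(q)+\int(x-q)^2\,dF$. Let $\hat\Gamma$ be obtained by replacing $G$ and $H$ with the empirical laws of the pilot samples.

A class of $[0,1]$-valued functions whose subgraphs have dimension at most $p_n$ has $L_2$ covering numbers at most $(C/\delta)^{Cp_n}$ at radius $\delta<1$, under every probability measure. For a countable, uniformly bounded class with such covering numbers, the expected maximal deviation of a mean of $m$ independent, identically distributed observations is at most $C(p_n/m)^{1/2}$. These facts are Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The maps $x\mapsto x^2$ and $x\mapsto(1-x)^2$ are Lipschitz on $[0,1]$. Hence, over the countable subclass,
$$\mathrm E\sup|\hat\Gamma-\Gamma|\le C(p_n/n)^{1/2}.$$

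By dominated convergence, the infimum of $\Gamma$ over that subclass is $\Gamma(q)$. Let $\hat q$ be its first member, in a fixed enumeration, that minimizes $\hat\Gamma$ to within $1/n$. Then
$$\mathrm E\int(\hat q-q)^2\,dF\le C(p_n/n)^{1/2}.$$
Let $\pi_0=\pi_1$ be the average of $\hat q(u,\cdot)$ over $|u-t|\le(p_n/n)^{1/4}$. By (A.3), $\mathrm E\ell(\pi)\le C(p_n/n)^{\rho/4}$.

Choose $a$ as in (3.4), with $\varepsilon_n^2=(p_n/n)^{\rho/4}$. The resulting estimator does not depend on $L$. By (3.3), its distance $\Delta$ tends to zero uniformly on $\mathcal P_n(L)$, so it is efficient. □

**Proof of Theorem 4.2.** The functions $\alpha+\eta$ form a union of at most $(ed/k)^k$ linear spaces of dimension at most $k+2$. The subgraphs of each space have dimension at most $k+3$. By Sauer's lemma, a set of $m\ge k+3$ points shattered by the union satisfies
$$2^m\le(ed/k)^k\{em/(k+3)\}^{k+3}.$$
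Hence $m\le Ck\log(ed/k)$. The union is closed under a change of sign, so $\mathcal Q_n$ is its image under a strictly increasing map and obeys the same bound. Rational coefficients give the required countable subclass. Thus (4.2) is sufficient, by Theorem 4.1.

Now suppose that $k\log(ed/k)\ge c_1n$ along a subsequence, where $c_1>0$. Since $k\log(ed/k)\le d$, we have $d\to\infty$ along it. Put $k'=\min(k,\lfloor d/4\rfloor)$. By Lemma 4.10 of Massart (2007), there are $N$ vectors $\omega\in\{0,1\}^d$, each with $k'$ ones, at pairwise Hamming distances exceeding $k'/2$, with
$$\log N\ge0.233\,k'\log(d/k').$$
For large $n$, the right-hand side is at least $c_2n$ for some $c_2>0$.

Choose $0<c\le1$ with $4c^2\le c_2$, and let $\beta=c\,\omega/\sqrt{k'}$. Then $|\beta|=c$, and distinct vectors satisfy $c^2/2\le|\beta-\beta'|^2\le2c^2$. Consider the corresponding Gaussian pairs in the statement. They belong to $\mathcal P_n(2)$, with $f=\frac12$, with $\nu$ the law of $V$ under $F$, and with $q$ equal to
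$$q_\beta(v)=\Psi(v\beta-c^2/2),\qquad\Psi(x)=\{1+(n_1/n_0)e^x\}^{-1}.$$

Let $\Phi_d$ be the standard normal law on $\mathbb R^d$. Gaussian integration by parts gives
$$\int v^{\mathrm T}q_\beta\,d\Phi_d=-A\beta,\qquad A=-\int\Psi'(cx-c^2/2)\,\Phi_1(dx).$$
The number $A$ is the same for all these vectors, and is bounded away from zero by (C2). Bessel's inequality now gives
$$\int(q_\beta-q_{\beta'})^2\,d\Phi_d\ge A^2c^2/2.$$

A 2-pilot uses at most $2n$ cases. The Kullback–Leibler divergence between any two of its sampling laws is thus at most $2nc^2\le\frac12\log N$. By Fano's inequality, for large $n$ every rule for identifying $\beta$ has maximal error probability at least $\frac13$. Apply this to the rule that selects the $q_\beta$ nearest to $\pi_0$ in $L_2(\Phi_d)$. Since $q_t\,d\mu=\frac12\zeta\,d\Phi_d$, every 2-pilot satisfies
$$\max_\beta\mathrm E\ell(\pi)\ge\zeta A^2c^2/48.$$

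By (3.6), $\max_\beta\Delta(g^*)$ is bounded away from zero along the subsequence, for every estimator. Applying (3.5) with the two radii $2<L$ proves the last assertion, and hence the necessity of (4.2). □

**Proof for Example 5.1.** In a pilot sample with $\lambda=\frac12$, let $N$ be the number of observations in $[t-b,t+b]$, and let $N_0$ be the number of controls among them. Uniformly on $\mathcal P_n(L)$,
$$\mathrm EN=nb\{f(t)+o(1)\},\qquad\mathrm EN_0=nb\{q(t)f(t)+o(1)\},$$
and both variances are $O(nb)$. Take the pilot to be $N_0/N$, or $\frac12$ if $N=0$. Since $f(t)\ge1/L$, its error tends to zero in probability, uniformly. The error is bounded, so the convergence also holds in mean square. Theorem 3.1(ii) applies.

For the particular case, $f$ and $q=\zeta g/f$ have bounded norms $\|\cdot\|_3$ on $I$. Also $g_b(t)-g(t)=\frac12b^2\kappa_2g^{(2)}(t)+o(b^2)$. Thus (3.1) and (3.2) give (1.2). □

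**Proof for Example 5.2.** The consistency argument just given does not use $s'>s$. For the lower bound, repeat the proof of Theorem 3.2(b), perturbing only the controls:
$$dG^\theta=(1+x)\,dG,\qquad H^\theta=H,\qquad 1+x(u)=[1+\theta\varphi\{(t-u)/b\}]/z_0.$$
Here $\|x\|_s\le C_\varphi\tau+o(1)$ and $\sup|x|=o(1)$. Moreover,
$$f^\theta=(1+qx)f,\qquad q^\theta=q(1+x)/(1+qx).$$
Since $s'=s$ and $\eta$ is unrestricted, the new pair lies in $\mathcal P_n(L')$ for small $\tau$ and large $n$.

Replace $\bar g$ by $\hat g$, which has expectation $g_b(t)$ under every pair. Both $W$ and $\sum_i\xi_i$ are now sums over controls only, without the factor $q$. The rest of the proof is unchanged. It gives (3.5) with $\bar g$ replaced by $\hat g$ and $\Sigma$ replaced by $\kappa_Sg(t)/\zeta$. □

**Proof for Example 5.3.** Write $\varepsilon=\varepsilon_n$. Normalization forces $|\alpha|\le3\varepsilon$, so $|q-\frac12|\le3\varepsilon/2$. This proves the claim about the pilot. For (5.1) we use a mixture over random signs, of the kind used by Balakrishnan *et al.* (2023).

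Let $a=(n\varepsilon^2)^{-1/(2s+1)}$. Then $a\to0$ and $b/a\asymp\varepsilon^{2/(2s+1)}\to0$. Take a smooth $\varphi$ supported on $[-1,1]$, equal to 1 near zero, with $\int\varphi=0$. Put $x(u)=c_0a^s\varphi\{(u-t)/a\}$, with $c_0>0$ small enough that $\|x\|_s\le\frac13$.

Divide $[0,1]$ into $N$ pairs of intervals, all of the same length. Let $\sigma(v)=\pm1$ take opposite constant values on the two members of each pair. For $j=0,1$, give $G$ and $H$ the respective densities
$$\tfrac12(1+\varepsilon\sigma)(1+j\sigma x),\qquad\tfrac12(1-\varepsilon\sigma)(1+j\sigma x)$$
on $I\times[0,1]$. Then $f=\frac12(1+j\sigma x)$ and $q=\frac12(1+\varepsilon\sigma)$, so these laws belong to $\mathcal P_n(3)$ for large $n$.

Let $g^\circ=n^{-1}\sum_iK_b(t-U_i)$. Then
$$\bar g(t)-g^\circ=\frac\varepsilon n\sum_i\sigma(V_i)K_b(t-U_i).$$
For large $n$ this has mean $j\delta$, where $\delta=c_0\varepsilon a^s/2$, and variance at most $C\varepsilon^2/(nb)$. Hence every estimator satisfies
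$$nb\,\mathrm E(g^*-g^\circ-j\delta)^2\le2\Delta(g^*)+C\varepsilon^2.\tag{A.9}$$

Choose the $N$ signs independently and uniformly. On the event that the $V_i$ fall in distinct pairs of intervals, the mixture density is $\prod_i\frac12\{1\pm j\varepsilon x(U_i)\}$, with the plus sign for controls. The complementary event has probability at most $n^2/N$, under both the mixture and this product law. The chi-squared divergence of the product law with $j=1$ from that with $j=0$ is at most
$$\exp\Big(\tfrac12n\varepsilon^2\int x^2\Big)-1=\exp\Big(\tfrac12c_0^2\int\varphi^2\Big)-1.$$
For small $c_0$ and large $N$, the two mixtures are therefore at total variation distance at most $\frac12$.

Since $y^2+(y-\delta)^2\ge\delta^2/2$ for every real $y$, some $j$ and $\sigma$ satisfy $\mathrm E(g^*-g^\circ-j\delta)^2\ge\delta^2/8$. Finally,
$$nb\delta^2=c_0^2b/(4a)\asymp\varepsilon^{2/(2s+1)},$$
which is of larger order than $\varepsilon^2$. Thus (A.9) proves (5.1). □
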